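\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newproof{proof}{Proof}
\newtheorem{mydef}{Definition}
\newtheorem{exam}{Example}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rd}{\mathbb{R}^{n}_{\downarrow}}
\newcommand{\Cn}{\mathbb{C}^{n\times n}}

\begin{document}

\begin{frontmatter}

\title{Characterization of singular values of matrices with a given numerical radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The numerical radius of a square matrix is at least one half of its largest
singular value, with equality for half-radial matrices. We determine how all
the singular values together restrict the numerical radius. For complex
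matrices of every order, we show that the smallest numerical radius compatible
with given singular values is the maximum of an explicit function over a
polytope defined by Horn's inequalities. This characterizes the singular values
of matrices with a given numerical radius. We give the sharp bound for each
singular value together with the extremal matrices, and the sharp bound for the
norm in terms of the numerical radius, the smallest singular value and the
order. We further prove that if the field of values of $A$ lies in a closed
disk, and $f$ is holomorphic near this disk and bounded by one on it, then
$f(A)$ is the product of a matrix with numerical radius at most one and a
unitary matrix. This determines all possible singular values of $f(A)$ in the
disk case of Crouzeix's inequality. An example shows that the disk cannot be
replaced by the field of values itself.
\end{abstract}

\end{frontmatter}

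\section{Introduction}

Let $A\in\Cn$ have the singular values $\sigma_1(A)\geq\dots\geq\sigma_n(A)$,
so that $\sigma_1(A)=\|A\|$ is its 2-norm. Its \emph{field of values} and
\emph{numerical radius} are
\[
W(A)\equiv\{\langle Az,z\rangle:\ z\in\mathbb{C}^n,\ \|z\|=1\},\qquad
r(A)\equiv\max_{\zeta\in W(A)}|\zeta|,
\]
where $\langle z,w\rangle=w^*z$. The classical link between the numerical
radius and the singular values is
\begin{equation}\label{eq:basic}
\tfrac12\,\sigma_1(A)\leq r(A)\leq\sigma_1(A).
\end{equation}
The upper bound is attained by a diagonal matrix, whatever the other singular
values are. The lower bound behaves differently. Hn\v{e}tynkov\'a and Tich\'y
\cite{HnTi} called nonzero matrices with $r(A)=\|A\|/2$ \emph{half-radial} and
studied their singular value decomposition. They showed that $\sigma_1(A)$ then
has multiplicity at most $n/2$, and that zero is a singular value of at least
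the same multiplicity. They also asked for classes of nonnormal matrices on
which the constant $2$ can be lowered.

Behind both topics lies an inverse problem: \emph{which singular values can a
matrix with a given numerical radius have?} A half-radial matrix with $r(A)=1$
is unitarily similar to the direct sum of a $2\times2$ shift and an arbitrary
$B$ with $r(B)\leq1$ \cite{WiCr,HnTi}. Listing the singular values of
half-radial matrices of order $n+2$ is therefore the same task as solving this
problem in order $n$. For the spectral radius, the analogous question is
answered by the Weyl--Horn theorem. For the numerical radius, Marcus and Sandy
\cite{MaSa} proved that $\sum_i\sigma_i(A)\leq n\,r(A)$, and Johnson and Li
\cite{JoLi} found the best bounds for all unitarily invariant norms. There are
also refinements of \eqref{eq:basic} that use other data \cite{BhPaNa,LiWa},
and extremal results for block shifts and cyclic shifts \cite{GaWu,CKLN}. We
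are not aware of an earlier necessary and sufficient condition for any
$n\geq3$.

Here we solve the problem for all $n$. A matrix with singular values
$\sigma=(\sigma_1,\dots,\sigma_n)$ and numerical radius $t$ exists if and only
if $\mu(\sigma)\leq t\leq\sigma_1$, where
\begin{equation}\label{eq:formula}
\mu(\sigma)=\frac12\,\max_{(a,b)\in\cP_n}\ \prod_{i=1}^n
\sigma_i^{\,b_i}\left(1+\frac{a_{n+1-i}}{a_i}\right)^{a_i}
\end{equation}
and $\cP_n$ is a polytope built from the index sets of Horn's inequalities; see
Theorem~\ref{thm:main}. One vertex of $\cP_n$ gives the lower bound in
\eqref{eq:basic}. The proof connects Ando's description of the numerical radius
\cite{An} with the solution of the multiplicative Horn problem
\cite{Kl98,KnTa,Kl00}. We show that the appearance of Horn's inequalities is
inherent in the question, and we derive sharp bounds in closed form.

Our second main result concerns functions of matrices. Crouzeix's inequality
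$\|f(A)\|\leq2\max_{W(A)}|f|$ has recently been proved \cite{Jin,LoSch}, also
for matrix-valued $f$ \cite{OAI}, and the polynomials and matrices that attain
equality are known \cite{HnTi,AhCzVi}. This inequality concerns the largest
singular value. When the maximum of $|f|$ is taken over a disk
$\Delta\supseteq W(A)$, we determine the possible values of all singular values
simultaneously. Theorem~\ref{thm:map} provides a unitary $U$ with
\[
r(f(A)U)\leq\max_{\zeta\in\Delta}|f(\zeta)|.
\]
Thus, up to a unitary factor, the mapping theorem of Berger and Stampfli
\cite{BeSt} holds without the assumption that $f$ vanishes at the center.

Section~\ref{sec:prelim} collects the known results that we use.
Section~\ref{sec:main} contains the characterization and the sharp bounds.
Functions of matrices are treated in Section~\ref{sec:crouzeix}, and
Section~\ref{sec:concl} states a question that remains open.

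\section{Preliminaries}\label{sec:prelim}

Throughout, $n\geq2$ and $i'\equiv n+1-i$. Let $\Rd$ be the set of
nonincreasing $n$-tuples of nonnegative numbers, and let $\sigma(A)\in\Rd$ be
the tuple of singular values of $A$. Inequalities between tuples and functions
of tuples are understood entrywise. For $\cI\subseteq[n]\equiv\{1,\dots,n\}$ we
write $x_{\cI}\equiv\prod_{i\in\cI}x_i$. The nilpotent Jordan block of order
$k$ is denoted by $J_k$; it satisfies $r(J_k)=\cos\frac{\pi}{k+1}$, see, e.g.,
\cite{HaHa}.

\begin{mydef}
The minimal numerical radius of $\sigma\in\Rd$ is
\[
\mu(\sigma)\equiv\min\{r(A):\ A\in\Cn,\ \sigma(A)=\sigma\}.
\]
\end{mydef}
Since $r$ is invariant under unitary similarity,
\begin{equation}\label{eq:orbit}
\mu(\sigma(A))=\min\{r(AU):\ U\ \mbox{unitary}\}.
\end{equation}
The function $\mu$ is continuous and positively homogeneous.

\begin{thm}[Ando \cite{An}]\label{thm:ando}
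Let $t>0$. Then $r(A)\leq t$ if and only if there is a Hermitian $H$ such that
\[
\left[\begin{array}{cc} tI+H & A\\ A^* & tI-H\end{array}\right]
\]
is positive semidefinite. In that case $A=(tI+H)^{1/2}C(tI-H)^{1/2}$ for some
$C$ with $\|C\|\leq1$.
\end{thm}

To a set $\cI=\{i_1<\dots<i_d\}\subseteq[n]$ we assign the partition
$\lambda(\cI)=(i_d-d,\dots,i_1-1)$. Three subsets $\cI,\cJ,\cK$ of $[n]$ of the
same cardinality $d$, $1\leq d\leq n$, form a \emph{Horn triple} if the Schur
function $s_{\lambda(\cK)}$ occurs in the product
$s_{\lambda(\cI)}s_{\lambda(\cJ)}$, i.e., if the corresponding
Littlewood--Richardson coefficient is positive. Let $\cH_n$ be the set of Horn
triples. It is symmetric in $\cI$ and $\cJ$, it contains $([d],[d],[d])$ for
$1\leq d\leq n$, and it can be generated by Horn's recursion; see the survey
\cite{FuS}.

\begin{thm}[\cite{Kl98,KnTa,Kl00,Fr,FuM}]\label{thm:horn}
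Let $x,y,\sigma\in\Rd$, and consider the inequalities
\begin{equation}\label{eq:horn}
\sigma_{\cK}\leq x_{\cI}\,y_{\cJ}\qquad\mbox{for all }(\cI,\cJ,\cK)\in\cH_n .
\end{equation}
\begin{enumerate}
\item If $x=\sigma(X)$, $y=\sigma(Y)$ and $\sigma=\sigma(XY)$ for some
$X,Y\in\Cn$, then \eqref{eq:horn} holds.
\item If $x,y,\sigma$ have positive entries and satisfy \eqref{eq:horn}, then
there are $X,Y\in\Cn$ with $\sigma(X)=x$, $\sigma(Y)=y$ and
$\sigma(XY)\geq\sigma$.
\end{enumerate}
\end{thm}
The second part combines two published statements. By \cite{Fr,FuM}, there are
Hermitian matrices $F,G,H$ with eigenvalues $\log x$, $\log y$, $\log\sigma$
such that $F+G-H$ is positive semidefinite. By \cite{Kl00}, the exponentials of
the eigenvalues of $F$, $G$, $F+G$ are the singular values of some $X$, $Y$,
$XY$.

In Section~\ref{sec:crouzeix} we need two further results. The second one
concerns the Aluthge transform.

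\begin{thm}[Berger and Stampfli \cite{BeSt}]\label{thm:bs}
Let $r(A)\leq1$. If $g$ is holomorphic near the closed unit disk, $|g|\leq1$ on
this disk, and $g(0)=0$, then $r(g(A))\leq1$.
\end{thm}

\begin{thm}[Yamazaki \cite{Ya}, Wu \cite{Wu}]\label{thm:aluthge}
If $U\in\Cn$ is unitary and $G\in\Cn$ is positive definite, then
$W(G^{1/2}UG^{1/2})\subseteq W(UG)$.
\end{thm}

\section{Necessary and sufficient conditions on the singular values}
\label{sec:main}

We first translate the condition $\mu(\sigma)\leq t$ into a system of
inequalities with $n$ auxiliary unknowns. Next we eliminate these unknowns and
obtain \eqref{eq:formula}. The last part of the section is devoted to bounds in
closed form and to matrices that attain them.

\subsection{Basic conditions}

The free unitary factor in \eqref{eq:orbit} allows us to disregard the
eigenvectors of the matrix $H$ in Theorem~\ref{thm:ando}.

\begin{lem}\label{lem:factor}
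Let $A\in\Cn$ and $t>0$. Then $\mu(\sigma(A))\leq t$ if and only if $A=XY$ for
some $X,Y\in\Cn$ with
\begin{equation}\label{eq:factor}
\sigma_i(X)^2+\sigma_{i'}(Y)^2\leq2t,\qquad i=1,\dots,n.
\end{equation}
Moreover, $\mu$ is monotone: $\sigma\leq\tau$ implies
$\mu(\sigma)\leq\mu(\tau)$.
\end{lem}

\begin{proof}
Let $r(AU)\leq t$ with $U$ unitary. Apply Theorem~\ref{thm:ando} to $AU$, and
put $X=(tI+H)^{1/2}C$ and $Y=(tI-H)^{1/2}U^*$. If $h_1\geq\dots\geq h_n$ are
the eigenvalues of $H$, then $\sigma_i(X)^2\leq t+h_i$ and
$\sigma_{i'}(Y)^2=t-h_i$. This gives \eqref{eq:factor}.

Conversely, let $A=XY$ with \eqref{eq:factor}. Choose a unitary $U$ such that
$XX^*$ and $U^*Y^*YU$ are diagonal in the same orthonormal basis, with
oppositely ordered eigenvalues. Their sum has norm at most $2t$. Hence, for
every $z$,
\[
|\langle AUz,z\rangle|\leq\|YUz\|\,\|X^*z\|
\leq\tfrac12\left(\|YUz\|^2+\|X^*z\|^2\right)\leq t\|z\|^2 .
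\]

If $\sigma\leq\tau$, then $\mathrm{diag}(\sigma)=D\,\mathrm{diag}(\tau)$ with
$\|D\|\leq1$. Replacing $X$ by $DX$ preserves \eqref{eq:factor}, which proves
the monotonicity.\qed
\end{proof}

The two factors can be assumed to have the same singular values.

\begin{lem}\label{lem:system}
Let $\sigma\in\Rd$ and $t>0$. Then $\mu(\sigma)\leq t$ if and only if there is
$p\in\Rd$ such that
\begin{align}
p_i+p_{i'}&\leq2t &&\mbox{for }i=1,\dots,n,\label{eq:pair}\\
\sigma_{\cK}^2&\leq p_{\cI}\,p_{\cJ}
&&\mbox{for all }(\cI,\cJ,\cK)\in\cH_n.\label{eq:system}
\end{align}
In that case $p$ can be chosen so that
$p_1\cdots p_n=\sigma_1\cdots\sigma_n$.
\end{lem}

\begin{proof}
Let $\mu(\sigma)\leq t$ and write $\mathrm{diag}(\sigma)=XY$ as in
Lemma~\ref{lem:factor}. Put $x=\sigma(X)$, $y=\sigma(Y)$ and $p_i=x_iy_i$. Then
$p\in\Rd$, $p_1\cdots p_n=|\det XY|=\sigma_1\cdots\sigma_n$, and
\[
p_i+p_{i'}\leq\tfrac12(x_i^2+y_{i'}^2)+\tfrac12(x_{i'}^2+y_i^2)\leq2t .
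\]
The product of the inequalities \eqref{eq:horn} for $(\cI,\cJ,\cK)$ and
$(\cJ,\cI,\cK)$ is \eqref{eq:system}.

Conversely, let $p$ satisfy \eqref{eq:pair} and \eqref{eq:system}, and let
$\varepsilon>0$. With $p+\varepsilon$ in place of $p$, all the inequalities
\eqref{eq:system} are strict. They therefore remain true with $\sigma+\delta$
in place of $\sigma$ for some $\delta>0$. Theorem~\ref{thm:horn} gives $X,Y$
with $\sigma(X)=\sigma(Y)=\sqrt{p+\varepsilon}$ and $\sigma(XY)\geq\sigma$. By
Lemma~\ref{lem:factor},
$\mu(\sigma)\leq\mu(\sigma(XY))\leq t+\varepsilon$.\qed
\end{proof}

The set $\cH_n$ grows exponentially, but it need not be listed in order to
compute $\mu$. Let $\sigma_n>0$. The system \eqref{eq:system}, with equality
for $\cK=[n]$, says that there is a hive with boundary increments
$\frac12\log p$, $\frac12\log p$ and $\log\sigma$; see \cite{KnTa}. A hive is a
real labeling of the triangular grid of side $n$ subject to one linear
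inequality for each unit rhombus. The constraints \eqref{eq:pair} are convex in
$(\log p,t)$. Thus $\mu(\sigma)$ is the value of a convex program with $O(n^2)$
variables and constraints.

\subsection{The minimal numerical radius}

Before eliminating $p$, we show that the ordering of its entries can be
dropped.

\begin{lem}\label{lem:sort}
Let $\sigma\in\Rd$. If $p\in(0,\infty)^n$ satisfies \eqref{eq:pair} and
\eqref{eq:system}, then so does its nonincreasing rearrangement
$p^{\downarrow}$.
\end{lem}

\begin{proof}
At least $i$ indices $j$ satisfy $p_j\geq p^{\downarrow}_i$, and at least
$n+1-i$ indices $j$ satisfy $p_{j'}\geq p^{\downarrow}_{i'}$. Some $j$ has both
properties, so $p^{\downarrow}$ satisfies \eqref{eq:pair}.

For \eqref{eq:system} it is enough to consider the tuple $\tilde p$ obtained by
exchanging two entries with $p_i<p_{i+1}$. Let $(\cI,\cJ,\cK)\in\cH_n$. If
$i+1\in\cI$ and $i\notin\cI$, let $\cI^-$ arise from $\cI$ by replacing $i+1$
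with $i$; otherwise let $\cI^-=\cI$. Define $\cJ^-$ in the same way. Then
$p_{\cI^-}\leq\tilde p_{\cI}$ and $p_{\cJ^-}\leq\tilde p_{\cJ}$.

Suppose $\cI^-\neq\cI$. Then $\lambda(\cI)$ is $\lambda(\cI^-)$ with one box
added. By Pieri's rule, $s_{\lambda(\cK)}$ occurs in
$s_{(1)}s_{\lambda(\cI^-)}s_{\lambda(\cJ)}$. Hence some $s_\nu$ with
$\nu\subset\lambda(\cK)$ occurs in $s_{\lambda(\cI^-)}s_{\lambda(\cJ)}$. The
same argument applies to $\cJ$. In all cases we obtain a Horn triple
$(\cI^-,\cJ^-,\cK^-)$ with $\lambda(\cK^-)\subseteq\lambda(\cK)$. Each element
of $\cK^-$ is at most the corresponding element of $\cK$, and so
\[
\sigma_{\cK}^2\leq\sigma_{\cK^-}^2\leq p_{\cI^-}\,p_{\cJ^-}
\leq\tilde p_{\cI}\,\tilde p_{\cJ}.
\]
This is \eqref{eq:system} for $\tilde p$.\qed
\end{proof}

Let $\mathbf{1}_{\cI}\in\mathbb{R}^n$ be the indicator vector of $\cI$, and
define the polytope
\[
\cP_n\equiv\mathrm{conv}\left\{\left(
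\frac{\mathbf{1}_{\cI}+\mathbf{1}_{\cJ}}{2|\cK|},\,
\frac{\mathbf{1}_{\cK}}{|\cK|}\right):\ (\cI,\cJ,\cK)\in\cH_n\right\}.
\]
Its elements are pairs $(a,b)$ of probability vectors. In \eqref{eq:formula},
every factor with exponent zero is read as $1$.

\begin{lem}\label{lem:formula}
The formula \eqref{eq:formula} holds for every $\sigma\in\Rd$.
\end{lem}

\begin{proof}
Assume first that $\sigma_n>0$. The set
\[
\Pi=\{u\in\mathbb{R}^n:\ e^{u_i}+e^{u_{i'}}\leq2,\ i=1,\dots,n\}
\]
is convex. For $u\in\Pi$, the tuple $p=te^{u}$ satisfies \eqref{eq:pair}, and
it satisfies \eqref{eq:system} if and only if
$\log t\geq\sum_i(b_i\log\sigma_i-a_iu_i)$ for all $(a,b)\in\cP_n$. Every
solution of \eqref{eq:system} has positive entries, as the triple
$([n],[n],[n])$ shows. Lemmas~\ref{lem:system} and~\ref{lem:sort} thus give
\[
\log\mu(\sigma)=\inf_{u\in\Pi}\ \max_{(a,b)\in\cP_n}\
\sum_{i=1}^n(b_i\log\sigma_i-a_iu_i).
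\]
The sum is affine in $u$ and in $(a,b)$, and $\cP_n$ is compact and convex. By
the minimax theorem \cite{Si}, the infimum and the maximum can be exchanged.
Optimizing separately over each pair $\{i,i'\}$, we find
\[
\sup_{u\in\Pi}\sum_{i=1}^na_iu_i
=\sum_{a_i>0}a_i\log\frac{2a_i}{a_i+a_{i'}}
=\log2-\sum_{a_i>0}a_i\log\left(1+\frac{a_{i'}}{a_i}\right),
\]
and \eqref{eq:formula} follows.

For general $\sigma$, apply this to $\sigma+\delta$ and let
$\delta\downarrow0$. The products in \eqref{eq:formula} form a decreasing
family of continuous functions on the compact set $\cP_n$. Their maxima
therefore converge to the maximum of their pointwise limit.\qed
\end{proof}

We collect the results obtained so far in the first main theorem.

\begin{thm}\label{thm:main}
Let $\sigma\in\Rd$ and $t>0$. The following statements are equivalent:
\begin{enumerate}
\item there is $A\in\Cn$ with $\sigma(A)=\sigma$ and $r(A)=t$,
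\item $\mu(\sigma)\leq t\leq\sigma_1$,
\item $t\leq\sigma_1$, and $\mathrm{diag}(\sigma)=XY$ for some $X,Y\in\Cn$
satisfying \eqref{eq:factor},
\item $t\leq\sigma_1$, and the system \eqref{eq:pair}, \eqref{eq:system} has a
solution $p\in\Rd$,
\item $t\leq\sigma_1$, and
\[
\prod_{i=1}^n\sigma_i^{\,b_i}\left(1+\frac{a_{i'}}{a_i}\right)^{a_i}\leq2t
\qquad\mbox{for all }(a,b)\in\cP_n .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The continuous function $U\mapsto r(\mathrm{diag}(\sigma)U)$ on the connected
unitary group has minimum $\mu(\sigma)$ and maximum $\sigma_1$. Hence the first
two statements are equivalent. The rest follows from Lemmas~\ref{lem:factor},
\ref{lem:system} and~\ref{lem:formula}.\qed
\end{proof}

The next two properties are not apparent from the definition of $\mu$, which is
a minimization over a nonconvex set. The second one says that nothing is gained
by coupling several copies of the same singular values.

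\begin{cor}\label{cor:convex}
Let $\sigma,\tau\in\Rd$.
\begin{enumerate}
\item For $0<\theta<1$ it holds that
$\mu(\sigma^{\theta}\tau^{1-\theta})\leq\mu(\sigma)^{\theta}\mu(\tau)^{1-\theta}$.
\item If $\sigma^{(N)}$ arises from $\sigma$ by repeating each entry $N$ times,
then $\mu(\sigma^{(N)})=\mu(\sigma)$.
\end{enumerate}
\end{cor}

\begin{proof}
The first statement holds because \eqref{eq:formula} is a maximum of monomials
in $\sigma$. In the second, direct sums give
$\mu(\sigma^{(N)})\leq\mu(\sigma)$. For the opposite inequality, divide $[nN]$
into $n$ consecutive blocks of length $N$. Replacing each element of
$\cI\subseteq[n]$ by the corresponding block multiplies the parts of
$\lambda(\cI)$ by $N$ and repeats each of them $N$ times. Positivity of a
Littlewood--Richardson coefficient is preserved when all three partitions are
multiplied by $N$ or transposed; see \cite{FuS}. So this replacement maps
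$\cH_n$ into $\cH_{nN}$. Let $q$ solve \eqref{eq:pair}, \eqref{eq:system} for
$\sigma^{(N)}$ and some $t$, and let $p_i$ be the geometric mean of $q$ over
the $i$th block. Then $p$ satisfies \eqref{eq:system} for $\sigma$. It also
satisfies \eqref{eq:pair}, by the inequality of arithmetic and geometric
means.\qed
\end{proof}

The triples $([k],[k],[k])$ alone give the following bounds.

\begin{lem}\label{lem:weyl}
Let $\mu(\sigma)\leq1$, $1\leq k<n$, and $d=\min\{k,n-k\}$. Then
\[
(\sigma_1\cdots\sigma_k)^{1/d}+(\sigma_{k+1}\cdots\sigma_n)^{1/d}\leq2 .
\]
\end{lem}

\begin{proof}
Denote the two summands by $\alpha$ and $\beta$. If $\alpha\leq1$, then
$\sigma_k\leq1$ and $\beta\leq1$. Let $\alpha>1$. Take $p$ from
Lemma~\ref{lem:system} with $t=1$ and $p_{[n]}=\sigma_{[n]}$, and form
$\tilde\alpha,\tilde\beta$ from $p$ in the same way. Then
$\alpha\leq\tilde\alpha$ and $\alpha\beta=\tilde\alpha\tilde\beta$. Since
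$p_ip_{i'}\leq1$, the product of the $p_i$ with $d<i\leq n-d$ is at most one.
Hence $\tilde\alpha$ and $\tilde\beta$ are bounded by the arithmetic means of
the first $d$ and the last $d$ entries of $p$, so that
$\tilde\alpha+\tilde\beta\leq2$. Therefore
$\alpha\beta\leq\tilde\alpha(2-\tilde\alpha)\leq\alpha(2-\alpha)$.\qed
\end{proof}

\begin{exam}\label{ex:small}
For $n=2$ we get $\mu(\sigma)=(\sigma_1+\sigma_2)/2$, which is attained by
$\sigma_1J_2+\sigma_2J_2^T$. For $n=3$ we claim that
\[
\mu(\sigma)\leq1\quad\Longleftrightarrow\quad
\sigma_1+\sigma_2\sigma_3\leq2\quad\mbox{and}\quad
\sigma_1\sigma_2+\sigma_3\leq2 .
\]
Necessity is Lemma~\ref{lem:weyl}. For sufficiency, let $u\geq v\geq0$ and
$D=\mathrm{diag}(\sqrt u,\sqrt v)$. As $Q$ runs through the plane rotations,
$DQD$ has determinant $uv$, and its norm takes all values in $[\sqrt{uv},u]$.
If $\sigma_2\geq1$, take $u=\sigma_1\sigma_2$ and $v=1$. Choose $Q$ with
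$\sigma(DQD)=(\sigma_1,\sigma_2)$, and apply Lemma~\ref{lem:factor} to
$X=DQ\oplus\sqrt{\sigma_3}$ and $Y=D\oplus\sqrt{\sigma_3}$. If $\sigma_2<1$,
take $u=1$ and $v=\sigma_2\sigma_3$. Choose $Q$ with
$\sigma(DQD)=(\sigma_2,\sigma_3)$, and use the direct summand
$\sqrt{\sigma_1}$ instead. By homogeneity,
\[
\mu(\sigma_1,\sigma_2,\sigma_3)=\frac14\max\left\{
\sigma_1+\sqrt{\sigma_1^2+8\sigma_2\sigma_3},\
\sigma_3+\sqrt{\sigma_3^2+8\sigma_1\sigma_2}\right\}.
\]
\end{exam}

For larger $n$, Horn's inequalities are not an artifact of the proof. Our
problem contains the multiplicative Horn problem for two nonsingular factors
with equal singular values.

\begin{lem}\label{lem:face}
Let $n=2N$, $2>\sigma_1\geq\dots\geq\sigma_N\geq1\geq\tau_1\geq\dots\geq
\tau_N>0$, and $\prod_i\tau_i=\prod_i(2-\sigma_i)$. Then
$\mu(\sigma_1,\dots,\sigma_N,\tau_1,\dots,\tau_N)\leq1$ if and only if
$\tau=\sigma(XY)$ for some $X,Y\in\mathbb{C}^{N\times N}$ which both have the
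singular values $\sqrt{2-\sigma_i}$, $i=1,\dots,N$.
\end{lem}

\begin{proof}
If such $X,Y$ exist, apply Lemma~\ref{lem:factor} to
$\mathrm{diag}(\sqrt\sigma)\oplus X$ and $\mathrm{diag}(\sqrt\sigma)\oplus Y$.

Conversely, let $p\in\Rd$ solve \eqref{eq:pair}, \eqref{eq:system} with $t=1$.
After increasing each $p_i$ to $1+(p_i-p_{i'})/2$, we may assume that
$p_i+p_{i'}=2$. The triple $([n],[n],[n])$ gives
\begin{equation}\label{eq:det}
\prod_{i=1}^N\sigma_i(2-\sigma_i)\leq\prod_{i=1}^Np_i(2-p_i),
\end{equation}
so $1\leq p_i<2$ for $i\leq N$. The function $g(s)=-\log(e^s(2-e^s))$ is
increasing and strictly convex on $[0,\log2)$. Put $s_i=\log\sigma_i$ and
$u_i=\log p_i$. The triples $([k],[k],[k])$ show that the partial sums of
$u_i-s_i$ are nonnegative. Since $g'(s_1)\geq\dots\geq g'(s_N)\geq0$, summation
by parts yields
\[
\sum_{i=1}^N\big(g(u_i)-g(s_i)\big)\geq\sum_{i=1}^Ng'(s_i)(u_i-s_i)\geq0 .
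\]
The first inequality is strict unless $u=s$, while the left-hand side is
nonpositive by \eqref{eq:det}. Hence $p_i=\sigma_i$ for $i\leq N$.

The map $\cI\mapsto[N]\cup(N+\cI)$ only appends zeros to $\lambda(\cI)$, so it
sends $\cH_N$ into $\cH_n$. Use the resulting triples in \eqref{eq:system} and
cancel $\sigma_1^2\cdots\sigma_N^2$. This gives \eqref{eq:horn} for $\tau$ and
$x_i=y_i=\sqrt{p_{N+i}}$. Theorem~\ref{thm:horn} provides $X,Y$ with
$\sigma(XY)\geq\tau$. Both tuples have the same product, so they are
equal.\qed
\end{proof}

\subsection{Sharp bounds and algebraic structure of extremal matrices}

Half-radial matrices are singular. The next theorem gives the exact amount by
which the constant $2$ improves for nonsingular matrices, in answer to the
question from \cite{HnTi}. Note that
$\sigma_n(A)\leq|\det A|^{1/n}\leq r(A)$.

\begin{thm}\label{thm:smin}
Let $A\in\Cn$ be nonsingular with $r(A)\leq1$, and define $\kappa\geq0$ by
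$\cosh\kappa=1/\sigma_n(A)$. Then
\begin{equation}\label{eq:smin}
\|A\|\leq1+\tanh\kappa\,\tanh\frac{(n-1)\kappa}{2}.
\end{equation}
For every $n$ and $\kappa$, equality holds for some such $A$ with $r(A)=1$.
\end{thm}

\begin{proof}
Let $s=\sigma_n(A)$, and let $w$ be the right-hand side of \eqref{eq:smin}. Put
\[
\xi_j=\cosh\left(\left(j-\tfrac{n+1}{2}\right)\kappa\right),\qquad
j=0,\dots,n+1.
\]
Then $\xi_j=\xi_{n+1-j}$, $s(\xi_{i-1}+\xi_{i+1})=2\xi_i$ for $i\in[n]$, and
$w=s\xi_0/\xi_1$. The numbers $q_i=s\xi_{i-1}/\xi_i$ and $c_i=\xi_{i-1}\xi_i$
satisfy $q_i+q_{i'}=2$, $q_1\cdots q_n=ws^{n-1}$, and
\[
q_iq_{n+2-i}=s^2,\qquad c_i=c_{n+2-i}\leq c_1,\qquad i=2,\dots,n.
\]

By monotonicity, $\mu(\|A\|,s,\dots,s)\leq1$. For this tuple, take $p$ from
Lemma~\ref{lem:system} with $t=1$ and $p_1\cdots p_n=\|A\|s^{n-1}$. For
$2\leq i\leq n$, the complements of $\{i\}$, $\{n+2-i\}$ and $\{2\}$ form a
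Horn triple, since their partitions are single columns of lengths $n-i$, $i-2$
and $n-2$. Thus \eqref{eq:system} gives $p_ip_{n+2-i}\leq s^2$. In terms of
$\eta_i=\log(p_i/q_i)$ this reads $\eta_i+\eta_{n+2-i}\leq0$, whence
$\sum_i(c_1-c_i)\eta_i\leq0$. Using $\log x\leq x-1$ and $c_i/q_i=\xi_i^2/s$,
we obtain
\[
c_1\sum_{i=1}^n\eta_i\leq\sum_{i=1}^nc_i\eta_i
\leq\frac1s\sum_{i=1}^n\xi_i^2(p_i-q_i)
=\frac1{2s}\sum_{i=1}^n\xi_i^2(p_i+p_{i'}-2)\leq0 .
\]
Therefore $p_1\cdots p_n\leq q_1\cdots q_n$, that is, $\|A\|\leq w$.

The matrix $A=sJ_n+we_ne_1^T$ has the singular values $w,s,\dots,s$. Its
entries are nonnegative, so $r(A)$ is the Perron root of $(A+A^T)/2$. This root
is $1$, with the positive eigenvector $(\xi_1,\dots,\xi_n)^T$.\qed
\end{proof}

Bounding the second hyperbolic tangent by one gives
$2r(A)\geq\|A\|+\sigma_n(A)^2/\|A\|$. A bound of this form, with the distance
of $W(A^2)$ from the origin in place of $\sigma_n(A)^2$, appears in
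\cite{BhPaNa}.

We turn to individual singular values. The bound $\sigma_n(A)\leq r(A)$ is
attained by the identity. For the other singular values we argue directly,
because this also identifies the extremal matrices. Averaging over the unit
circle, as in the proof below, is a standard device. Related bounds involving
$r(J_k)$ are known for nilpotent contractions \cite{HaHa} and for block shifts
\cite{GaWu}.

\begin{thm}\label{thm:kth}
Let $1\leq k<n$, and put
\begin{equation}\label{eq:m}
m=\left\lceil\frac{k}{n-k}\right\rceil,\qquad \ell=n-m(n-k),\qquad
c=\frac{1}{\cos\frac{\pi}{m+2}} .
\end{equation}
Every $A\in\Cn$ satisfies $\sigma_k(A)\leq c\,r(A)$, and the constant is sharp
for all $n$ and $k$. If $r(A)=1$, then equality holds if and only if $A$ is
unitarily similar to
\[
(c\,I_\ell\otimes J_{m+1})\oplus B,
\]
where $B$ (possibly absent) satisfies $r(B)\leq1$ and has at least $k-m\ell$
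singular values greater than or equal to $c$.
\end{thm}

\begin{proof}
Put $d=n-k$, so that $1\leq\ell\leq d$. Let $r(A)=1$ and $\sigma_k(A)\geq c$.
The span $\mathcal{V}$ of the first $k$ right singular vectors has codimension
$d$. Hence the subspace
\[
\mathcal{X}=\{x:\ x,Ax,\dots,A^{m-1}x\in\mathcal{V}\}
\]
has dimension at least $\ell$. For a unit vector $x\in\mathcal{X}$, let
$x_j=A^jx/\|A^jx\|$, $0\leq j\leq m$. Then $Ax_j=w_jx_{j+1}$ with
$w_j\geq\sigma_k(A)\geq c$ for $j<m$. The numbers
$\xi_j=\sin\frac{(j+1)\pi}{m+2}$ satisfy $\xi_{-1}=\xi_{m+1}=0$ and
$c(\xi_{j-1}+\xi_{j+1})=2\xi_j$. Define
\[
z(\theta)=\sum_{j=0}^m\xi_je^{\mathbf{i}j\theta}x_j,\qquad
M(\theta)=2I-e^{\mathbf{i}\theta}A-e^{-\mathbf{i}\theta}A^*,
\]
where $\mathbf{i}$ is the imaginary unit. Since $M(\theta)$ is positive
semidefinite,
\begin{align*}
0\leq\frac1{4\pi}\int_0^{2\pi}\langle M(\theta)z(\theta),z(\theta)\rangle\,
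d\theta&=\sum_{j=0}^m\xi_j^2-\sum_{j=0}^{m-1}w_j\xi_j\xi_{j+1}\\
&=\sum_{j=0}^{m-1}(c-w_j)\xi_j\xi_{j+1}.
\end{align*}
It follows that $w_j=c$ for all $j<m$, and so $\sigma_k(A)=c$. This proves the
bound.

It also follows that $M(\theta)z(\theta)=0$ for all $\theta$. Comparing Fourier
coefficients, we get
\[
A^*x_0=0,\qquad Ax_m=0,\qquad A^*x_{j+1}=c\,x_j\quad(0\leq j<m).
\]
For unit vectors $x,y\in\mathcal{X}$ and $0\leq i\leq j\leq m$, these relations
give
\[
\langle x_j,y_i\rangle=c^{-j}\langle x,(A^*)^jy_i\rangle
=\delta_{ij}\langle x,y\rangle .
\]
Thus $\ell$ orthonormal vectors of $\mathcal{X}$ generate $\ell(m+1)$
orthonormal vectors. Their span reduces $A$, and $A$ acts on it as
$c\,I_\ell\otimes J_{m+1}$. This block has $m\ell$ singular values equal to
$c$, the others being zero. So the complementary block $B$ has the stated
properties.

Conversely, a matrix of the stated form has $r(A)=1$ and $\sigma_k(A)\geq c$.
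Such matrices exist: $B=c\,I_{d-\ell}\otimes J_m$ has the required order
$m(d-\ell)$, numerical radius less than one, and $(m-1)(d-\ell)=k-m\ell$
singular values equal to $c$.\qed
\end{proof}

For $k\leq n/2$ we have $m=1$, $\ell=k$ and $c=2$, and we recover the block
structure of half-radial matrices from \cite{HnTi}. As $k/n$ passes $1/2$,
$2/3$ and $3/4$, the constant drops to $\sqrt2$, $\sqrt5-1$ and $2/\sqrt3$, and
longer Jordan blocks take the place of $J_2$.

\section{Consequences on Crouzeix's inequality}\label{sec:crouzeix}

Let $r(A)\leq1$ and $|f|\leq1$ on the unit disk. Okubo and Ando \cite{OkAn}
showed that $f(A)$ is similar to a contraction by a similarity of condition
number at most $2$, so that $\|f(A)\|\leq2$. If $f(0)\neq0$, the conclusion of
Theorem~\ref{thm:bs} can fail; the sharp bound $r(f(A))\leq5/4$ is due to Drury
\cite{Dr}. Our second main theorem shows that the excess can always be removed
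by a unitary factor.

\begin{thm}\label{thm:map}
Let $A\in\Cn$, let $\Delta$ be a closed disk containing $W(A)$, and let $f$ be
holomorphic near $\Delta$. Then there is a unitary $U$ such that
\[
r(f(A)U)\leq\max_{\zeta\in\Delta}|f(\zeta)| .
\]
\end{thm}

\begin{proof}
We may assume that $\Delta$ is the unit disk and that $f$ is nonconstant on
$\Delta$ with $\max_\Delta|f|=1$. Then $a=f(0)$ satisfies $|a|<1$. If $a=0$,
Theorem~\ref{thm:bs} allows $U=I$, so let $a\neq0$. Put $g=(f-a)/(1-\bar af)$
and $B=g(A)$. Theorem~\ref{thm:bs} gives $r(B)\leq1$. Hence $Z=I+\bar aB$ is
nonsingular, and
\[
\bar af(A)=\bar a(aI+B)Z^{-1}=I-(1-|a|^2)Z^{-1}.
\]
Let $Z=UG$ be the polar decomposition. Since $Z^{-1}U=G^{-1}$,
\begin{equation}\label{eq:polar}
\bar af(A)U=U-(1-|a|^2)G^{-1}.
\end{equation}

For a unit vector $z$, put $\omega=\langle Uz,z\rangle$,
$\gamma=\langle G^{-1}z,z\rangle>0$, and $y=G^{-1/2}z$. By
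Theorem~\ref{thm:aluthge},
\[
\frac{\omega}{\gamma}=\frac{\langle G^{1/2}UG^{1/2}y,y\rangle}{\|y\|^2}
\in W(Z).
\]
Thus $\omega/\gamma=1+\bar a\zeta$ for some $\zeta\in W(B)$, and
$|\zeta|\leq1$. Substituting $\gamma=\omega/(1+\bar a\zeta)$ into
\eqref{eq:polar}, we obtain
\[
\langle f(A)Uz,z\rangle
=\frac{\omega}{\bar a}\left(1-\frac{1-|a|^2}{1+\bar a\zeta}\right)
=\omega\,\frac{a+\zeta}{1+\bar a\zeta}.
\]
Both factors on the right have modulus at most one.\qed
\end{proof}

\begin{cor}\label{cor:map}
Let $\Delta$ be a closed disk of positive radius. A tuple $\sigma\in\Rd$ equals
$\sigma(f(A))$ for some $A\in\Cn$ with $W(A)\subseteq\Delta$ and some $f$
holomorphic near $\Delta$ with $\max_\Delta|f|\leq1$ if and only if
$\mu(\sigma)\leq1$. In particular, all such $A$ and $f$ satisfy the sharp
bounds
\[
\sum_{i=1}^n\sigma_i(f(A))\leq n,\qquad
\sigma_k(f(A))\leq\frac1{\cos\frac{\pi}{m+2}}\quad(1\leq k<n),
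\]
with $m$ as in \eqref{eq:m}. If $f(A)$ is nonsingular, then \eqref{eq:smin}
holds for $f(A)$, with $\cosh\kappa=1/\sigma_n(f(A))$.
\end{cor}

\begin{proof}
Necessity follows from Theorem~\ref{thm:map}, since
$\sigma(f(A)U)=\sigma(f(A))$. For sufficiency and sharpness, let $f$ be an
affine map of $\Delta$ onto the unit disk. The bounds are those of \cite{MaSa},
Theorem~\ref{thm:kth} and Theorem~\ref{thm:smin}, applied to $f(A)U$.\qed
\end{proof}

The case $k=1$ is Crouzeix's inequality for a disk. The corollary is not a
consequence of the conclusions of \cite{OkAn} and \cite{Dr} quoted above.
Indeed, $2J_2+\frac12J_2^T$ has numerical radius $5/4$ and is similar to a
unitary matrix with condition number $2$, but its singular values add up to
$5/2$.

In Theorem~\ref{thm:map}, the disk cannot be replaced by $W(A)$.

\begin{exam}\label{ex:ellipse}
Consider
\[
A=\left[\begin{array}{cc}0&3/2\\ 1/2&0\end{array}\right],\qquad
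f(\zeta)=\zeta\left(1+\tfrac14\left(\tfrac34-\zeta^2\right)\right).
\]
Since $A^2=\frac34I$, we have $f(A)=A$, and $\mu(\sigma(f(A)))=1$ by
Example~\ref{ex:small}. The boundary of $W(A)$ is the ellipse
$\zeta=\cos\theta+\frac{\mathbf{i}}2\sin\theta$. With $u=\sin^2\theta$,
\begin{align*}
|f(\zeta)|^2&=\left(1-\frac{3u}4\right)
\left(1+\frac{5u-1}{8}+\frac{(1+3u)^2}{256}\right)\\
&\leq\frac{15}{16}\left(1-\frac{3u}4\right)\left(1+\frac{2u}3\right)
\leq\frac{15}{16}.
\end{align*}
Hence $r(f(A)U)>\max_{W(A)}|f|$ for every unitary $U$.
\end{exam}

For individual singular values, a bound in terms of $W(A)$ follows easily from
Crouzeix's inequality.

\begin{lem}\label{lem:general}
Let $1\leq k<n$ and let $m$ be as in \eqref{eq:m}. For every $A\in\Cn$ and
every polynomial $f$,
\[
\sigma_k(f(A))\leq2^{1/m}\max_{\zeta\in W(A)}|f(\zeta)| .
\]
The constant is sharp for $k\leq2n/3$.
\end{lem}

\begin{proof}
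The dimension count in the proof of Theorem~\ref{thm:kth}, applied to $f(A)$,
gives a unit vector $x$ with $\|f(A)^mx\|\geq\sigma_k(f(A))^m$. By
\cite{Jin,LoSch}, $\|f(A)^m\|\leq2\max_{W(A)}|f|^m$. If $k\leq2n/3$, then
$m\leq2$, and $2^{1/m}$ equals the constant $c$ in \eqref{eq:m}. It is attained
for $f(\zeta)=\zeta$.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, in every order, which singular values are compatible with a
given numerical radius. The inequality $\|A\|\leq2r(A)$ is one member of a
complete family of inequalities indexed by the polytope $\cP_n$. Likewise,
half-radial matrices form the first of a sequence of extremal classes built
from Jordan blocks. The same inequalities describe the singular values of
$f(A)$ when $f$ is bounded on a disk containing $W(A)$.

We have not obtained such a description when $f$ is controlled on $W(A)$ only,
and Example~\ref{ex:ellipse} shows that the answer must be different. The
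bounds for individual singular values may nevertheless persist. Does
\[
\sigma_k(f(A))\leq\frac{1}{\cos\frac{\pi}{m+2}}\,\max_{\zeta\in W(A)}|f(\zeta)|,
\qquad m=\left\lceil\frac{k}{n-k}\right\rceil,
\]
hold for all $A\in\Cn$ and all polynomials $f$? By Corollary~\ref{cor:map} it
does if $W(A)$ is a disk, and by Lemma~\ref{lem:general} it does if
$k\leq2n/3$. We leave the remaining cases open.

\end{document}
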